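\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\Ubar}{\bar{u}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{An elementary analysis of mean utilization and feasibility for fixed-priority real-time systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In this paper, we give a short proof of the theorem of Zagalo, Abdedda\"im, Bar-Hen and Cucu-Grosjean that a probabilistic real-time system of mean utilization above one is not feasible under fixed priorities. When late jobs run to completion, as in the backlog of the original argument, the proof needs only the law of large numbers and allows any dependence between tasks. When late jobs are discarded and count as never completing, a zero-one law gives the same conclusion if the successive vectors of job parameters are i.i.d. For independent tasks we also settle mean utilization exactly one, unless every task has execution times proportional to its inter-arrival times. Counterexamples show that the statement is false without these restrictions.
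\end{abstract}}

\maketitle

\IEEEraisesectionheading{\section{Introduction}}

\IEEEPARstart{A}{probabilistic} real-time system is allowed to miss deadlines with a prescribed probability. It is natural to ask whether this tolerance lets a processor accept more work, on average, than it can execute. Zagalo \textit{et al.}~\cite{zagalo} answer in the negative. Their main result \cite[Proposition~4]{zagalo} states that a system with implicit deadlines which is feasible under preemptive fixed priorities must be \textit{stable}, that is, its mean utilization $\Ubar$ must be below $1$.

Their argument treats the case $\Ubar>1$. It takes from the Loynes theorem that there are finitely many idle times, replaces the demand by a Brownian motion, and represents the resulting approximate response times as idle times. We show that none of these steps is needed. Just before a late enough job of the lowest-priority task is released, more work has been released than time has elapsed, and that job has to wait for the difference. The law of large numbers makes this precise in a few lines, for the actual response times.

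The statement in \cite{zagalo} is broader than its proof. It includes $\Ubar=1$, and its model discards late jobs, whereas its backlog keeps them. Taken literally it is false: one task with execution time and period $1$ is feasible and not stable. We therefore also prove the further cases under explicit hypotheses, and show that these cannot be dropped.

We contribute:
\begin{itemize}
\item a direct proof that $\Ubar>1$ excludes feasibility when late jobs are kept, under any dependence between tasks (Proposition~\ref{prop:main}),
\item the same conclusion when late jobs are discarded and have infinite response time, for i.i.d.\ vectors of job parameters (Proposition~\ref{prop:discard}),
\item the same conclusion in both settings at $\Ubar=1$, for independent tasks of which at least one has execution times not proportional to its inter-arrival times (Proposition~\ref{prop:critical}),
\item counterexamples outside these hypotheses, and a sharp substitute, for i.i.d.\ vectors, when discarded jobs are given finite response times (Section~\ref{sec:limits}).
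\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. The short proof is Section~\ref{sec:main}, which by itself covers the case argued in \cite{zagalo}. The rest of Section~\ref{sec:tda} and Section~\ref{sec:limits} concern the other cases. Section~\ref{sec:future} lists what remains open.

\section{Related work}\label{sec:related}

The closest work is \cite{zagalo}, whose model and feasibility criterion we adopt. We use none of its results, and we know of no other proof written for this criterion. Its argument concludes that \textit{heavy-traffic} response times are unbounded. These are meant as upper bounds on the actual response times, whereas infeasibility calls for a lower bound, which is what we provide. The periodic case of the backlog analysis is due to D\'iaz \textit{et al.}~\cite{diaz}. Chen \textit{et al.}~\cite{chen} study how dismissing late jobs affects the deadline miss rate.

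Our ingredients are classical, and we claim only their use to shorten and correct the result of \cite{zagalo}. Comparing the demand in an interval with its length is standard in deterministic scheduling \cite{liu,baruah}. Applying the law of large numbers to an overloaded queue goes back to Lindley~\cite{lindley} and Loynes~\cite{loynes}. Lindley also treats the critically loaded single-class queue and its degenerate exception. Proposition~\ref{prop:finite} is a probabilistic analogue of the necessary condition of Koren and Shasha~\cite{koren} for tasks that may skip jobs.

\section{Model}\label{sec:model}

\subsection{Probabilistic real-time tasks}

A system $\Gamma$ consists of tasks $\tau_1,\dots,\tau_n$, listed from highest to lowest priority and scheduled preemptively on one processor. For $l\geq1$, the job $\tau_{k,l}$ has execution time $C_{k,l}$ and is released at
\[
A_{k,l}\triangleq T_{k,1}+\dots+T_{k,l}, \qquad A_{k,0}\triangleq0 .
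\]
Its deadline is $A_{k,l+1}$. Each of the $2n$ sequences $(C_{k,l})_l$ and $(T_{k,l})_l$ is independent and identically distributed (i.i.d.), positive and of finite mean. As in \cite{zagalo} the distributions are discrete, although only Propositions~\ref{prop:critical} and~\ref{prop:finite} use this. We write $(C_k,T_k)$ for $(C_{k,1},T_{k,1})$ and $G_k$ for the distribution function of $T_k$, and we set
\[
\lambda_k\triangleq\frac1{\E[T_k]},\qquad u_k\triangleq\lambda_k\E[C_k],\qquad \Ubar\triangleq\sum_{k=1}^n u_k .
\]

The joint law of the $2n$ sequences is arbitrary, unless we invoke one of the following conditions.
\begin{itemize}
\item[(V)] The vectors $X_l\triangleq(C_{k,l},T_{k,l})_{1\leq k\leq n}$, $l\geq1$, are i.i.d.
\item[(I)] Condition (V) holds and the $n$ pairs $(C_k,T_k)$ are independent.
\end{itemize}
Both allow $C_{k,l}$ to depend on $T_{k,l}$, and (V) also allows dependence between tasks. Periodic systems with independent execution times satisfy both.

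The \textit{response time} $R_{k,l}$ is the time from the release of $\tau_{k,l}$ to its completion. A job is \textit{late} if it has not completed by its deadline. We consider two policies.
\begin{enumerate}
\item Late jobs are \textit{kept}: they go on running, and the jobs of each task are served in order of release.
\item Late jobs are \textit{discarded} at their deadline. Such a job never completes, so $R_{k,l}=\infty$. Section~\ref{sec:finite} examines other conventions.
\end{enumerate}

\begin{definition}[{\cite[Eq.~(1) and Definition~2]{zagalo}}]
Let $\rho_k\triangleq\sup_l R_{k,l}$. The failure probability of $\tau_k$ is
\begin{equation}\label{eq:p}
p_k\triangleq\int\Pr(\rho_k>t)\,dG_k(t).
\end{equation}
Given permitted failure rates $\alpha_k\in(0,1)$, the system is \textit{feasible} if some priority order gives $p_k\leq\alpha_k$ for all $k$.
\end{definition}

None of our hypotheses depends on the priority order, so we fix an arbitrary one. Showing that $p_k=1$ for some $k$ then excludes feasibility for all permitted failure rates. With
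\[
H_k\triangleq\Big\{\limsup_{l\to\infty}R_{k,l}=\infty\Big\},
\]
we have $p_k\geq\Pr(H_k)$.

\subsection{Elements of probability}

We use three textbook theorems \cite{durrett}. Section~\ref{sec:main} needs only the first.
\begin{enumerate}
\item \textit{Strong law of large numbers.} The averages of an integrable i.i.d.\ sequence converge almost surely (a.s.) to its mean.
\item \textit{Hewitt--Savage law.} An event determined by an i.i.d.\ sequence, and invariant under permutations of finitely many terms, has probability $0$ or $1$.
\item \textit{L\'evy's law.} If the $\sigma$-fields $\mathcal F_j$ increase and $E$ belongs to the $\sigma$-field they generate, then $\Pr(E\mid\mathcal F_j)\to\one_E$ a.s.
\end{enumerate}

\section{Time demand analysis}\label{sec:tda}

\subsection{Overloaded systems}\label{sec:main}

\begin{lemma}\label{lem:capacity}
Let $J$ be a finite nonempty set of jobs released in $[a,b]$, of total execution time $w$.
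\begin{enumerate}
\item[(i)] Some job of $J$ has response time at least $w-(b-a)$.
\item[(ii)] If late jobs are kept and $b=A_{n,l}$, then $R_{n,l}\geq w-(b-a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The jobs of $J$ cannot all be complete before $a+w$, and all are released by $b$. This gives (i). In (ii), every job of $J$ other than $\tau_{n,l}$ is released no later than $\tau_{n,l}$ and has precedence over it. So all of $J$ is complete at $b+R_{n,l}$, and $b+R_{n,l}\geq a+w$.
\end{proof}

\begin{proposition}\label{prop:main}
If $\Ubar>1$ and late jobs are kept, then $R_{n,l}\to\infty$ a.s. Hence $p_n=1$ and $\Gamma$ is not feasible.
\end{proposition}

\begin{proof}
Fix $\theta<1$ with $\theta\Ubar>1$. Given $l$, put $t=l/\lambda_n$ and let $J_l$ consist of the first $\lfloor\theta\lambda_kt\rfloor$ jobs of each task $\tau_k$. Apply the strong law to each of the $2n$ sequences. Almost surely, as $l\to\infty$,
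\begin{itemize}
\item the total execution time of $J_l$ is $\theta\Ubar t+o(t)$,
\item the last release in $J_l$ occurs at $\theta t+o(t)$,
\item $A_{n,l}=t+o(t)$.
\end{itemize}
For large $l$, the set $J_l$ is thus released in $[0,A_{n,l}]$, and Lemma~\ref{lem:capacity}(ii) gives
\[
R_{n,l}\geq(\theta\Ubar-1)t+o(t)\longrightarrow\infty.\qedhere
\]
\end{proof}

\begin{remark}
Lower-priority tasks do not affect $\tau_k$, so $p_k=1$ whenever $u_1+\dots+u_k>1$ and late jobs are kept. The proof uses neither variances, nor distinct rates $\lambda_k$, nor independence between the execution times of different tasks, all of which appear in the model of \cite{zagalo}.
\end{remark}

\subsection{Discarded jobs}

When late jobs are discarded, Lemma~\ref{lem:capacity}(i) still shows that some task fails. It remains to see that one fixed task fails almost surely. The reason is that the schedule forgets its past.

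\begin{lemma}\label{lem:zeroone}
If late jobs are discarded and (V) holds, then each $H_k$ has probability $0$ or $1$.
\end{lemma}

\begin{proof}
We work on the event that $A_{k,l}\to\infty$ for all $k$, which is almost sure and invariant under finite permutations. Permuting $X_1,\dots,X_m$ changes neither the release, nor the deadline, nor the execution time of a job of index $l>m$. Put $s_0=0$, and let $s_k$ be the first release $A_{k,l}\geq s_{k-1}$ with $l>m$.

We claim that $\tau_1,\dots,\tau_k$ are scheduled identically from $s_k$ on, with or without the permutation. By induction, the processor time left to $\tau_k$ after $s_k$ is the same in both schedules. At $s_k$ all earlier jobs of $\tau_k$ are complete or discarded, and its later jobs are the same in both. This proves the claim. So only finitely many $R_{k,l}$ change, and the Hewitt--Savage law applies to $H_k$.
\end{proof}

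\begin{proposition}\label{prop:discard}
If $\Ubar>1$ and late jobs are discarded, then $\sum_kp_k\geq1$. If moreover (V) holds, then $p_k=1$ for some $k$, and $\Gamma$ is not feasible.
\end{proposition}

\begin{proof}
The three estimates in the proof of Proposition~\ref{prop:main} do not involve the schedule. For any fixed $m$, they remain true when the first $m$ jobs of each task are removed from $J_l$. By Lemma~\ref{lem:capacity}(i), a.s.\ $\max_k\sup_{l>m}R_{k,l}=\infty$ for every $m$. Hence $\Pr(H_1\cup\dots\cup H_n)=1$, and $\sum_kp_k\geq1$. Under (V), Lemma~\ref{lem:zeroone} gives $\Pr(H_k)=1$ for some $k$.
\end{proof}

\subsection{Mean utilization equal to one}

At $\Ubar=1$ the average demand no longer overloads the processor. We use a finite run of unfavorable jobs instead.

\begin{proposition}\label{prop:critical}
Assume (I), with late jobs kept or discarded. Suppose that $\Ubar=1$ and that $\Pr(C_i\neq u_iT_i)>0$ for some $i$. Then $p_k=1$ for some $k$, and $\Gamma$ is not feasible.
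\end{proposition}

\begin{proof}
Since $\E[C_k-u_kT_k]=0$, each pair $(C_k,T_k)$ has an atom $(c_k,t_k)$ with $c_k\geq u_kt_k$, and we can make the inequality strict for $k=i$. Hence
\begin{equation}\label{eq:sigma}
\sigma\triangleq\sum_k c_k/t_k>1 .
\end{equation}
We show that all tasks follow these values simultaneously during arbitrarily long intervals.

Choose $h>0$ with $\sum_k\lambda_k\E[T_k\one_{\{T_k>h\}}]<1$. Call an integer $j\geq0$ \textit{good} if every task has a release in $(jh,jh+h]$. Otherwise this interval lies in a gap $(A_{k,l-1},A_{k,l})$ longer than $h$. By the strong law, such gaps of $\tau_k$ cover an asymptotic fraction $\lambda_k\E[T_k\one_{\{T_k>h\}}]$ of the time axis. These fractions sum to less than $1$, so a.s.\ infinitely many $j$ are good.

Let $\nu_k(j)$ be the first index $l$ with $A_{k,l}>jh$. Let $\mathcal F_j$ be generated by the $n$ finite sequences $(C_{k,l},T_{k,l})_{l\leq\nu_k(j)}$. It determines whether $j$ is good, and the $\mathcal F_j$ increase to the $\sigma$-field of all job parameters. Fix an integer $L>t_n$. Let $E_j$ be the event that $j$ is good and that, for every $k$, the $\lceil(L+h)/t_k\rceil$ pairs following index $\nu_k(j)$ all equal $(c_k,t_k)$. Each $\nu_k(j)$ is a stopping time for its own task, so by (I)
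\[
\Pr(E_j\mid\mathcal F_j)=\delta\,\one_{\{j\text{ is good}\}}
\]
for a constant $\delta>0$ that does not depend on $j$. For any $j_0$, the event $E=\bigcup_{j\geq j_0}E_j$ thus satisfies $\Pr(E\mid\mathcal F_j)\geq\delta$ infinitely often, a.s. L\'evy's law gives $\Pr(E)=1$. So a.s.\ infinitely many $E_j$ occur.

On $E_j$, put $s=jh+h$. Throughout $(s,s+L]$, each $\tau_k$ releases a job of execution time $c_k$ every $t_k$ time units. Let $s+x$ be the last release of $\tau_n$ in this interval, so that $x>L-t_n$. The jobs released in $(s,s+x]$ have total execution time at least $\sum_kc_k\lfloor x/t_k\rfloor\geq\sigma x-\sum_kc_k$. By Lemma~\ref{lem:capacity}, one of them has response time at least
\[
(\sigma-1)(L-t_n)-\sum_kc_k,
\]
and it can be taken in $\tau_n$ if late jobs are kept. Almost surely, for every $L$, this happens for arbitrarily large $s$. If late jobs are kept, we get $\Pr(H_n)=1$. If they are discarded, we get $\Pr(\bigcup_kH_k)=1$, and Lemma~\ref{lem:zeroone} concludes.
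\end{proof}

If $C_k$ and $T_k$ are independent, then $C_k=u_kT_k$ a.s.\ forces both to be constant. Propositions~\ref{prop:main}--\ref{prop:critical} therefore give, under either policy: \textit{a feasible system whose job parameters are all independent is stable, or else it is deterministic with $\Ubar=1$.}

\begin{remark}
The last proof uses only (I) and \eqref{eq:sigma}, so it also applies to some stable systems. The first three tasks of \cite[Table~2]{zagalo} have $\Ubar\approx0.838$ and $\sigma=2/4+2/6+3/8>1$. They are not feasible in the sense of \eqref{eq:p}.
\end{remark}

\section{Limits of the necessary condition}\label{sec:limits}

\subsection{Counterexamples}

The hypotheses added in Propositions~\ref{prop:discard} and~\ref{prop:critical} cannot be removed.

\begin{example}[Full utilization]
A single task with $C_1=T_1=1$ has $\Ubar=1$, no late job, and $p_1=0$. So Proposition~\ref{prop:critical} needs its non-proportionality hypothesis.
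\end{example}

\begin{example}[Dependent arrivals]
Let $Z_0,Z_1,\dots$ be independent and uniform on $\{0,1,2\}$, and let all execution times be $1$. At each integer $t\geq1$, a job is released by $\tau_2$ if $Z_t=0$, and by $\tau_3$ otherwise. Each task has i.i.d.\ geometric inter-arrival times, with $u_2=1/3$ and $u_3=2/3$. All response times in $\{\tau_2,\tau_3\}$ equal $1$, so both failure probabilities are $0$. Thus Proposition~\ref{prop:critical} fails if (I) is dropped.

Now add a task $\tau_1$, which releases a job at each even $t\geq2$ such that $Z_t=Z_{t+1}=Z_0$. Given any value of $Z_0$, these events are independent with probability $1/9$. So $\tau_1$ has i.i.d.\ inter-arrival times of mean $18$, and $\Ubar=19/18$. Let late jobs be discarded. A job of $\tau_1$ released at $t$ occupies $[t,t+1)$. The other job released at $t$ is discarded at $t+1$, because $Z_{t+1}=Z_t$. It belongs to $\tau_2$ if $Z_0=0$, and to $\tau_3$ otherwise. Every job that is not discarded in this way has response time $1$. Hence
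\[
(p_1,p_2,p_3)=(0,1/3,2/3),
\]
and the system is feasible with all $\alpha_k=2/3$. Thus the second part of Proposition~\ref{prop:discard} fails if (V) is dropped, and the first part is sharp.
\end{example}

\subsection{Finite response times for discarded jobs}\label{sec:finite}

One may prefer to give a discarded job a finite nominal response time, as the time demand equation \cite[Eq.~(13)]{zagalo} can do. Stability is then not necessary, even for one task.

\begin{example}[Nominal response times]\label{ex:nominal}
Let $\alpha,\varepsilon\in(0,1)$. Take one task with $C_1=1$, $\Pr(T_1=\varepsilon)=\alpha$ and $\Pr(T_1=1)=1-\alpha$. Then $\Ubar=1/(1-\alpha+\alpha\varepsilon)>1$. The time demand equation assigns $R_{1,l}=1$ to every job. So $p_1=\alpha$, and the task is feasible with $\alpha_1=\alpha$.
\end{example}

The following statement holds under this convention.

\begin{proposition}\label{prop:finite}
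Assume (V). Let late jobs be discarded, each being assigned a value $R_{k,l}\in(T_{k,l+1},\infty]$. Then
\begin{equation}\label{eq:weighted}
\sum_k(1-p_k)u_k\leq1,
\end{equation}
so feasibility requires $\sum_k(1-\alpha_k)u_k\leq1$. If all tasks are periodic, Propositions~\ref{prop:discard} and~\ref{prop:critical} hold unchanged.
\end{proposition}

\begin{proof}
A job with $T_{k,l+1}\geq\rho_k$ is not discarded, so it completes by $A_{k,l+1}$. Hence, a.s.,
\begin{align*}
\sum_k\sum_{l\leq\lambda_kt}C_{k,l}\one_{\{T_{k,l+1}\geq\rho_k\}}
&\leq\max_kA_{k,\lfloor\lambda_kt\rfloor+1}\\
&=t+o(t).
\end{align*}
For each atom $d$ of $T_k$, the variables $C_{k,l}\one_{\{T_{k,l+1}=d\}}$ have mean $\E[C_k]\Pr(T_k=d)$. They are i.i.d.\ along even $l$ and along odd $l$, so they obey the strong law, simultaneously for the countably many pairs $(k,d)$. Split the sum above according to the value $d$ of $T_{k,l+1}$, divide by $t$, and apply Fatou's lemma to the sum over $d$. This gives
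\[
\sum_ku_k\sum_d\Pr(T_k=d)\one_{\{\rho_k\leq d\}}\leq1\quad\text{a.s.}
\]
Taking expectations yields \eqref{eq:weighted}. Finally, if $\tau_k$ is periodic, $p_k$ is the probability that one of its jobs is late, whatever values are assigned.
\end{proof}

Letting $\varepsilon\to0$ in Example~\ref{ex:nominal} shows that the bound \eqref{eq:weighted} is sharp for every value of $p_1\in(0,1)$.

\section{Future work}\label{sec:future}

We have not classified the feasible systems with $\Ubar=1$ whose tasks are dependent or all satisfy $C_k=u_kT_k$. Nor have we classified the feasible overloaded systems that discard jobs and violate (V). Section~\ref{sec:limits} shows that each of these classes is nonempty. The criterion \eqref{eq:p} also deserves attention: with the supremum inside the probability, it rejects every system satisfying (I) and \eqref{eq:sigma} under our two policies, however rare the overload. Criteria based on the deadline miss rate \cite{chen} do not have this drawback.

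\section{Conclusion}

When late jobs are kept, the infeasibility of a fixed-priority system with $\Ubar>1$ follows from one comparison of work with elapsed time and from the law of large numbers. No backlog process, idle time or Brownian approximation is involved. With textbook zero-one laws, the same comparison covers discarded jobs under (V), and non-proportional systems with $\Ubar=1$ under (I).

\end{document}
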